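# Sharp lower bounds for following the infeasible central path of convex *QCQPs* with algebraic arcs

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine what a path-following method needs in order to reach complexity $\sqrt{\log(1/\varepsilon)}$ on a convex quadratically constrained quadratic program (*QCQP*) with $n$ variables and $m$ constraints. We assume Slater's condition, a nonempty bounded solution set and a nonzero optimal multiplier. The infeasible central path then has ramification index exactly $2^d$ for an integer $d<\min(m,n)$. We consider piecewise algebraic curves whose slacks stay within a factor $e^\kappa$ of the path while the barrier parameter falls from a sufficiently small $\mu_0$ to $\mu_0e^{-L}$. For every such instance and $L\ge\kappa\ge\log(m+2)$, the least total degree of these curves is $\Theta(\min\{\sqrt{L/\kappa},2^d\})$, with absolute constants. For polynomial arcs it is $\Theta(\min\{L/(\kappa+\log L),2^d\})$. On a fixed instance and in a fixed neighborhood, arcs of degree below $2^d$ need $\Omega(\log(1/\varepsilon))$ iterations, and this threshold is exact. We also give an infeasible *QCQP* and a starting point from which following the path to a well-centered infeasibility certificate takes exponentially many steps of bounded degree.

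**Keywords** Quadratically constrained quadratic programming, Infeasible central path, Lower bounds, Higher-order methods, Rational approximation, Infeasibility detection.

**AMS 2020 subject classifications** 90C51, 90C20, 90C60, 41A20

## 1. Introduction

Interior-point methods (*IPM*) are a standard tool for solving convex problems to high accuracy. By the work of Nesterov and Nemirovskii [7], a convex *QCQP* with $m$ constraints can be solved to accuracy $\varepsilon$ in $O(\sqrt m\log(m/\varepsilon))$ Newton steps from a suitably centered point. It is natural to ask how far the dependence on $\varepsilon$ can be reduced.

For linear constraints, this question is well understood. Monteiro and Wright [6] showed that methods that behave like Newton's method converge at best linearly when strict complementarity fails. Stoer and Wechs [11] proved that the infeasible central path is nevertheless analytic in $\sqrt\mu$, and Stoer, Wechs and Mizuno [12] recovered superlinear convergence with arcs of degree two. For semidefinite optimization, Basu and Mohammad-Nezhad [3] proved analyticity in $\mu^{1/\rho}$, with a singly exponential upper bound on the ramification index $\rho$. More recently, Mohammad-Nezhad, Sampourmahani and Terlaky [5] studied the ramification of weighted paths in order to obtain superlinear methods. On the side of lower bounds, Allamigeon et al. [1, 2] counted the line segments needed to traverse a wide neighborhood of the central path of a linear program.

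Selamat, Laouar and Brahimi [10] recently proposed an infeasible kernel-based *IPM* for convex *QCQP*. They state that an aggressive barrier update gives the bound $O(\sqrt m\sqrt{\log(m/\varepsilon)})$, and that infeasibility of the problem does not worsen their bounds. The first statement cannot hold for their algorithm, because of the mechanism found in [6] (see Example 1). That mechanism is specific to Newton steps, however, and for linear constraints a parabolic step already removes it.

To our knowledge, it has not been determined which steps could deliver such a bound under quadratic constraints. We answer this question for the problem

$$\min_{x\in\mathbb R^n} g_0(x)\quad\text{subject to}\quad g_i(x)\le0,\quad i=1,\dots,m,\tag{P1}$$

where $g_i(x)=\frac12x^\top Q_ix+c_i^\top x+\beta_i$ and $Q_i\succeq0$. We allow any kernel, any barrier update and any algebraic search curve that stays in a neighborhood of logarithmic width $\kappa\ge1$ of the path.

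Our contributions are the following. The first three assume (A1)–(A3) below and a sufficiently small initial barrier parameter $\mu_0$.

- We show that the ramification index of the infeasible central path is *exactly a power of two*, $2^d$, with $d<\min(m,n)$ (Theorem 1).
- We prove that an arc of degree $p\le2^{d-1}$ decreases $\log\mu$ by $O(\kappa p^2)$, and by $O(p(\kappa+\log p))$ if it is polynomial. For $L=\log(\mu_0/\varepsilon)\ge\kappa\ge\log(m+2)$, matching constructions show that on *every instance* the least total degree is
$$\Theta\big(\min\{\sqrt{L/\kappa},\,2^d\}\big)$$
(Theorems 2–4). Thus $\sqrt{\log(1/\varepsilon)}$ is the exact limit until degree of order $2^d$ is used, and polynomial arcs do not reach it.
- We show that a sublogarithmic number of arcs of degree $p$ is possible *if and only if* $p\ge2^d$ (Theorem 5). The degree two that suffices for linear constraints can grow to $2^{m-1}$.
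- We construct an infeasible problem and a path along which reaching a well-centered infeasibility certificate takes $\Omega(2^m/(\kappa p^2))$ arcs of degree $p$ (Theorem 6).

These bounds are geometric. They do not restrict methods that leave the neighborhood, and the matching curves of Theorem 3 are existence results rather than algorithms.

Section 2 describes the model. Section 3 establishes the properties of the central path. Section 4 contains the complexity analysis. Section 5 gives examples and treats infeasible problems, and Section 6 concludes.

## 2. Path following for convex *QCQP*

This section fixes the assumptions, the path and the class of methods.

### Regularity assumptions

Throughout Sections 2–4 we assume:

- **(A1)** There is a point $\bar x$ with $g_i(\bar x)<0$ for $i=1,\dots,m$.
- **(A2)** The set of optimal solutions is nonempty and bounded.
- **(A3)** Some optimal multiplier vector is nonzero.

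Assumption (A3) only excludes problems whose solutions already minimize $g_0$ over $\mathbb R^n$.

### 2.1. The infeasible central path

Write $g=(g_1,\dots,g_m)$, $z=(x,\lambda,s)$ and

$$F(z)=\Big(\nabla g_0(x)+\sum_{i=1}^m\lambda_i\nabla g_i(x),\ \ g(x)+s,\ \ (\lambda_is_i)_{i=1}^m\Big).$$

For $\omega=(a,b,w)\in\mathbb R^n\times\mathbb R^m\times\mathbb R^m_{++}$ and $\mu>0$, consider the system

$$F(z)=\mu\omega,\qquad\lambda>0,\quad s>0.\tag{1}$$

Its solutions correspond bijectively to the critical points of the convex function

$$g_0(x)/\mu-a^\top x-\sum_{i=1}^mw_i\log(\mu b_i-g_i(x)).\tag{2}$$

We fix a parameter $\bar\omega$ with $w=(1,\dots,1)$, where $a$ and $b$ are the initial residuals divided by the initial barrier parameter. The solutions of (1) for $\bar\omega$ form the *infeasible central path*. We denote their slack vectors by $\bar s(\mu)$. The feasible path is the case $a=b=0$.

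### 2.2. Neighborhoods and arcs

**Definition 1.** For $\kappa\ge1$, let

$$\mathcal T_\kappa(\mu)=\{s>0:\ |\log s_i-\log\bar s_i(\mu)|\le\kappa,\ i=1,\dots,m\}.$$

A *$\kappa$-trajectory from $\mu_0$ to $\varepsilon$* is a continuous curve in $\bigcup_{0<\mu\le\mu_0}\mathcal T_\kappa(\mu)$ that starts in $\mathcal T_\kappa(\mu_0)$ and ends in $\mathcal T_\kappa(\mu)$ for some $\mu\le\varepsilon$.

This is a multiplicative neighborhood of the kind used in [1, 2]. It places no condition on multipliers or residuals.

**Definition 2.** A continuous arc $s(\cdot)$ has *degree at most* $p\ge1$ if any two of its coordinates satisfy a nonzero polynomial equation of degree at most $p$ in each variable. It is a *polynomial* (respectively *rational*) arc of degree $p$ if its coordinates are polynomials (respectively quotients of polynomials) of degree at most $p$. The *total degree* of a trajectory made of arcs of degrees $p_1,\dots,p_K$ is $\sum_jp_j$.

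Eliminating the parameter with a resultant shows that rational arcs of degree $p$ have degree at most $p$ in the first sense. A damped Newton step has degree one, whatever the kernel. The elliptic arcs of Yang [15] have degree two. With $p$ solves of the Newton system one obtains a Taylor arc, or a componentwise Padé arc, of degree at most $p$. For such methods, the total degree is a lower bound on the number of linear solves.

**Remark 1.** The usual neighborhoods are covered. If the residuals are $O(\mu)$ and a kernel proximity $\sum_i\psi(\lambda_is_i/\mu)$ is bounded, then $F(z)/\mu$ lies in a compact set of parameters $\omega$. Theorem 1 then gives $s\in\mathcal T_\kappa(\mu)$ for a fixed $\kappa$ and all small $\mu$.

If the residuals equal $\mu a$ and $\mu b$, and $\gamma\le\lambda_is_i/\mu\le1/\gamma$, then $\kappa=\log(2m/\gamma^2)$ suffices. Indeed, convexity gives $(\lambda-\bar\lambda)^\top(s-\bar s)\ge0$, where $\bar\lambda$ is the central multiplier. Hence $\sum_i(\gamma\bar s_i/s_i+s_i/\bar s_i)\le2m/\gamma$.

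## 3. Theoretical properties of the central path

We first sort the constraints by the speed at which their slacks vanish. The construction is a facial reduction, in the spirit of the degree of singularity of Wang and Pang [14].

By averaging, choose an optimal solution at which every constraint that is inactive at some optimal solution is inactive. Translate it to $0$ and normalize $g_0(0)=0$. Let $I_\infty$ be the set of inactive constraints and $\mathcal A_0=\{0,\dots,m\}\setminus I_\infty$. Then $\beta_i=0$ for $i\in\mathcal A_0$. Put $W_0=\mathbb R^n$.

Given a nonempty set $\mathcal A_k$ and a subspace $W_k$, Tucker's theorem [13] provides $y^k\ge0$ and $u^k\in W_k$ such that

$$\sum_{i\in\mathcal A_k}y_i^kc_i\perp W_k,\qquad c_i^\top u^k\le0,\qquad y_i^k-c_i^\top u^k>0\quad(i\in\mathcal A_k).\tag{3}$$

Define $I_k=\{i\in\mathcal A_k:y_i^k>0\}$, $\mathcal A_{k+1}=\mathcal A_k\setminus I_k$, and

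$$U_k=\{x\in W_k:c_i^\top x=0,\ i\in I_k\},\qquad W_{k+1}=\{x\in U_k:Q_ix=0,\ i\in I_k\}.$$

In particular, $c_i^\top u^k<0$ for $i\in\mathcal A_{k+1}$.

**Lemma 1.** *The set $I_0$ contains $0$ and at least one constraint. The construction ends with a partition of $\mathcal A_0$ into nonempty sets $I_0,\dots,I_d$.*

*Proof*
Let $\lambda^*\ne0$ be an optimal multiplier. Multiplying $c_0+\sum_i\lambda_i^*c_i=0$ by $u^0$ shows that $c_i^\top u^0=0$ for $i=0$ and whenever $\lambda_i^*>0$. These indices belong to $I_0$.

Suppose that $k\ge1$, $\mathcal A_k\neq\emptyset$ and $I_k=\emptyset$. The functions indexed by $I_0\cup\dots\cup I_{k-1}$ vanish on $W_k$. A small positive multiple of $u^k$ is therefore optimal, and the constraints in $\mathcal A_k$ are inactive there. This contradicts the choice of the origin. □

We call $d$ the *depth* of (P1). Put $U_{-1}=\mathbb R^n$ and $U_{d+1}=W_{d+1}$. Then $\mathbb R^n$ is the orthogonal sum of

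$$E_k=U_{k-1}\cap U_k^\perp\quad(0\le k\le d+1)\qquad\text{and}\qquad E_\infty=U_{d+1}.$$

Write $\xi_k$ for the component of $\xi$ in $E_k$. With $\nu_k=2^{d+1-k}$ and the convention $\nu_\infty=2^{-\infty}=0$, substitute

$$\mu=\tau^{\nu_0},\qquad x(\tau,\xi)=\xi_\infty+\sum_{k=0}^{d+1}\tau^{\nu_k}\xi_k.$$

For $i\in I_k$, including $k=\infty$, let

$$G_i(\tau,\xi)=\tau^{-\nu_k}g_i(x(\tau,\xi)),\qquad\sigma_i=\tau^{\nu_0-\nu_k}b_i-G_i\quad(i\neq0).$$

If $i\in I_k$ with $k\le d$, then $c_i\perp U_k$ and $Q_i$ vanishes on $U_{k+1}$. So the linear part of $g_i$ involves only $\xi_0,\dots,\xi_k$, and its quadratic part only $\xi_0,\dots,\xi_{k+1}$. Since $2\nu_{k+1}=\nu_k$, each $G_i$ is a polynomial, and

$$G_i(0,\xi)=c_i^\top\xi_k+\tfrac12\xi_{k+1}^\top Q_i\xi_{k+1}\qquad(i\in I_k,\ k\le d).\tag{4}$$

For $i\in I_\infty$ we have $G_i(0,\xi)=g_i(\xi_\infty)$. For $\tau\ne0$, the function (2) equals, up to a constant,

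$$\Phi_\tau(\xi)=G_0(\tau,\xi)-a^\top x(\tau,\xi)-\sum_{i=1}^mw_i\log\sigma_i.$$

**Lemma 2.** *For every $\omega$, the function $\Phi_0$ has a minimizer at which its Hessian is positive definite. Moreover, $E_0,\dots,E_d$ are nonzero.*

*Proof*

**Step 1: The domain is nonempty.** For $1\le k\le d$, the projection of $u^{k-1}$ onto $E_k$ has negative inner product with every $c_i$, $i\in I_k$. This holds because $u^{k-1}\in U_{k-1}$ by (3), and $c_i\perp U_k$. The projection of $\bar x$ onto $E_0$ has the same property for $I_0\setminus\{0\}$, since $c_i^\top\bar x\le g_i(\bar x)<0$. In particular, these projections are nonzero.

Take $\xi_\infty=\xi_{d+1}=0$. Then choose $\xi_d,\dots,\xi_0$, in this order, as large multiples of the projections. By (4), all $\sigma_i$ become positive.

**Step 2: There is no direction of recession.** Suppose that $\Phi_0(\xi+\alpha h)$ is finite and nonincreasing for $\alpha\ge0$. The points $\xi_\infty+\alpha h_\infty$ are optimal for (P1), so $h_\infty=0$ by (A2). Positivity of $\sigma_i$ along the ray gives

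$$Q_ih_{k+1}=0,\qquad c_i^\top h_k\le0\qquad(i\in I_k,\ k\le d)\tag{5}$$

for $i\ne0$. The $\sigma_i$ are then affine in $\alpha$, so $G_0$ grows at most logarithmically. Hence (5) also holds for $i=0$.

The equalities in (5) give $h_k\in W_k$ for $0\le k\le d+1$. For $k\le d$, (3) yields $\sum_{i\in I_k}y_i^kc_i^\top h_k=0$, so every term vanishes and $h_k\in U_k$. The same inclusion holds for $k=d+1$ by definition. Since $h_k\perp U_k$, we obtain $h=0$.

**Step 3: Conclusion.** A closed proper convex function without directions of recession attains its minimum. Suppose that the Hessian at the minimizer vanishes in a direction $h$. Then all $\sigma_i$ are constant and $G_0$ is affine along the corresponding line. So $\Phi_0$ is constant on this line, and $h=0$ by Step 2. □

**Theorem 1.** *Assume (A1)–(A3), and let $\Omega$ be a compact set of parameters $\omega$. There is $\bar t>0$ with the following properties.*

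1. *For $0<t\le\bar t$ and $\omega\in\Omega$, system (1) with $\mu=t^{2^d}$ has a unique solution $Z(t,\omega)$, and $F'$ is nonsingular there.*
2. *The map $Z$ extends analytically to a neighborhood of $[0,\bar t]\times\Omega$.*
3. *For each constraint $i\in I_k$, the ratio $s_i/\mu^{2^{-k}}$ extends to a positive continuous function on $[0,\bar t]\times\Omega$.*

*Thus the ramification index of the path is exactly $2^d$. Moreover, $d<\min(m,n)$.*

*Proof*
By Lemma 2 and the analytic implicit function theorem, near each $(0,\omega)$ the function $\Phi_\tau$ has a critical point $\xi(\tau,\omega)$ that is analytic in $(\tau,\omega)$. The Hessian there is positive definite and all $\sigma_i$ are positive. By convexity the critical point is unique, so these local solutions agree on a neighborhood of $\{0\}\times\Omega$.

For small $\tau\neq0$ of either sign, the unique solution of (1) is therefore

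$$x=x(\tau,\xi),\qquad s_i=\tau^{\nu_k}\sigma_i,\qquad\lambda_i=\tau^{\nu_0-\nu_k}w_i/\sigma_i\qquad(i\in I_k).$$

The exponents in $s_i$ and $\lambda_i$ are even and nonnegative, and all these expressions are analytic at $\tau=0$. Since $\pm\tau$ give the same $\mu$, uniqueness shows that they are even in $\tau$. They are thus analytic in $t=\tau^2$.

Eliminating $\Delta\lambda$ and $\Delta s$ from the Newton system leaves $\mu$ times the Hessian of (2), so $F'$ is nonsingular. A slack indexed by $I_d$ has exact order $\mu^{2^{-d}}$, which rules out a smaller index. Lemmas 1 and 2 give $d+1\le m$ and $d+1\le n$. □

From now on, $\xi^*$ and $\sigma_i^*$ denote the values at $\tau=0$, $\omega=\bar\omega$. Thus

$$\bar s_i(\mu)=(1+o(1))\,\sigma_i^*\mu^{2^{-k}}\qquad(i\in I_k,\ i\ne0,\ \mu\to0).\tag{6}$$

Since $x$ is even in $\tau$, we have $\xi^*_{d+1}=0$. For $i\in I_k$ with $k\le d$, put $q_i=\frac12\xi_{k+1}^{*\top}Q_i\xi^*_{k+1}$. Let $\chi$ be the largest ratio $q_i/\sigma_i^*$ over the active constraints.

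**Lemma 3.** *We have $\chi\le m$.*

*Proof*
Let $A_k=\sum_{i\in I_k\setminus\{0\}}q_i/\sigma_i^*$, so that $A_d=0$. For $k<d$, the derivative of $\Phi_0$ at $\xi^*$ in the direction $\xi^*_{k+1}$ is zero. By (4), the constraints in $I_k$ contribute $2A_k$, and those in $I_{k+1}$ contribute $-|I_{k+1}|-A_{k+1}$. The objective contributes $2q_0\ge0$ if $k=0$, and nothing otherwise. Hence

$$2A_k\le|I_{k+1}|+A_{k+1},\tag{7}$$

and $A_k\le m$ by downward induction. □

**Lemma 4.** *Let $\kappa\ge\max\{1,\log(1+\chi)\}$. For all sufficiently small $\mu$, the following holds. If $\rho_k=e^{\delta_k}\mu^{2^{-k}}$ with $\delta_k\in[-3\kappa/4,-\kappa/2]$ for $0\le k\le d$, and*

$$x=\xi^*_\infty+\sum_{k=0}^d\rho_k\xi_k^*,\qquad s=\rho_0b-g(x),\tag{8}$$

*then $s\in\mathcal T_\kappa(\mu)$.*

*Proof*
For $i\in I_\infty$ we have $s_i\to\sigma_i^*$. For a constraint $i\in I_k$ with $k\le d$, the expansion that led to (4) gives, uniformly in the $\delta_j$,

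$$\frac{s_i}{\sigma_i^*\mu^{2^{-k}}}=e^{\delta_k}+\big(e^{\delta_k}-e^{2\delta_{k+1}}\big)\frac{q_i}{\sigma_i^*}+o(1).$$

The middle term is absent if $k=d$. Since $2\delta_{k+1}\le-\kappa\le\delta_k$, the main part lies between $e^{-3\kappa/4}$ and $(1+\chi)e^{-\kappa/2}\le e^{\kappa/2}$. The claim follows from (6). □

## 4. Analysis of complexity

By (6), one slack must behave like a high power of another along any trajectory. We bound how long a single arc can maintain such a relation, and then show that the bounds are attained.

### 4.1. The progress along one arc

**Lemma 5.** *Let $1\le p<N$ be integers and $\kappa\ge1$. Let $y,v:[0,1]\to(0,\infty)$ be continuous, with $|\log v-N\log y|\le2\kappa N$. Put $\Lambda=\log(\max y/\min y)$.*

1. *If $R(y,v)\equiv0$ for a nonzero polynomial $R$ of degree at most $p$ in each variable, then $\Lambda\le14\kappa pN/(N-p)$.*
2. *If $y$ and $v$ are polynomials of degree at most $p$, then $\Lambda\le(8\kappa+2\log p)N/(N-p)$.*

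*Proof*
Part 1 is a quantitative form of the Newton polygon argument.

**Step 1: Piecewise linear models of the coefficients.** Write $R=\sum_jR_j(y)v^j$, keeping only the indices with $R_j\not\equiv0$. Factor $R_j(y)=\gamma_j\prod_l(y-r_{jl})$ over $\mathbb C$, and set

$$T_j(\eta)=\log|\gamma_j|+\sum_l\log\max\{e^\eta,|r_{jl}|\}.$$

Each $T_j$ is nondecreasing and $p$-Lipschitz. With $\phi(u)=-\log(1-e^{-|u|})$, we have

$$\big|\log|R_j(e^\eta)|-T_j(\eta)\big|\le\sum_{l:\,r_{jl}\neq0}\phi(\eta-\log|r_{jl}|).$$

Let $B$ be the set of $\eta$ at which the left side exceeds $N$ for some $j$. Since $\int_{\mathbb R}\phi=\pi^2/3$ and $p+1\le N$, the measure of $B$ is at most $\pi^2p(p+1)/(3N)\le4p$.

**Step 2: The balance curves.** For each $k\in\{1,\dots,p\}$ such that both maxima range over nonempty sets, define

$$H_k(\eta,\zeta)=\max_{j\ge k}\big(T_j(\eta)+j\zeta\big)-\max_{j<k}\big(T_j(\eta)+j\zeta\big).$$

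This function increases in $\zeta$ with slope at least $1$. It is $p$-Lipschitz in $\eta$, being a difference of two nondecreasing $p$-Lipschitz functions. It therefore has a unique zero $\zeta_k(\eta)$, and $\zeta_k$ is $p$-Lipschitz.

**Step 3: The arc stays near a balance curve.** Take a point of the arc with $\eta=\log y\notin B$, and put $\zeta=\log v$. Let $j$ maximize $T_j(\eta)+j\zeta$. Since $R(y,v)=0$ and $R_j(y)\ne0$, some $j'\neq j$ satisfies $|R_{j'}(y)|v^{j'}\ge|R_j(y)|v^j/p$. Hence

$$T_{j'}(\eta)+j'\zeta\ge T_j(\eta)+j\zeta-2N-\log p.$$

For $k=\max(j,j')$ this gives $|H_k(\eta,\zeta)|\le3N$. Thus $|\zeta-\zeta_k(\eta)|\le3N$, and

$$|N\eta-\zeta_k(\eta)|\le5\kappa N.\tag{9}$$

The function $N\eta-\zeta_k(\eta)$ increases at rate at least $N-p$. So, for each $k$, (9) confines $\eta$ to an interval of length at most $10\kappa N/(N-p)$. The values of $\log y$ fill an interval of length $\Lambda$, and therefore

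$$\Lambda\le4p+\frac{10\kappa pN}{N-p}\le\frac{14\kappa pN}{N-p}.$$

**Step 4: Polynomial arcs.** We use two classical inequalities for a polynomial $f$ of degree at most $p$ (see [4]). Markov's inequality states that $\max_{[0,1]}|f'|\le2p^2\max_{[0,1]}|f|$. Chebyshev's growth estimate gives $\max_{[0,1]}|f|\le(4/\ell)^p\max_J|f|$ for any interval $J\subseteq[0,1]$ of length $\ell$.

By the first, $y\le2\min y$ on an interval of length $\ell=e^{-\Lambda}/(2p^2)$. Applying the second to $v$ yields

$$e^{-2\kappa N}(\max y)^N\le\max v\le(8p^2e^\Lambda)^p\,e^{2\kappa N}(2\min y)^N.$$

Hence $(N-p)\Lambda\le N\log2+4\kappa N+p\log(8p^2)\le N(8\kappa+2\log p)$. □

**Lemma 6.** *Let $d\ge1$ and $\kappa\ge1$. Let $(v_0,\dots,v_d)$ be a continuous positive curve made of arcs of degrees $p_1,\dots,p_K$. Suppose that each point carries a label $\mu>0$ with*

$$|\log v_k-2^{-k}\log\mu|\le\kappa\qquad(0\le k\le d).$$

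*Let $e^L$ be the ratio of the first label to the last.*

1. *If all $p_j\le2^{d-1}$, then $L\le86\kappa\sum_jp_j^2$.*
2. *If the arcs are polynomial of degrees $p_j\le2^{d-1}$, then $L\le54\sum_jp_j(\kappa+\log p_j)$.*
3. *If all $p_j<2^d$, then $L\le16\kappa8^dK$.*

*Proof*
Consider one arc of degree $p$, and let $N=2^k>p$ with $k\le d$. Lemma 5 applies to $y=v_k$ and $v=v_0$. The logarithms of the labels at the ends of the arc differ by at most $N(\Lambda+2\kappa)$. This is at most $16\kappa pN^2/(N-p)$ in general, and at most $(10\kappa+2\log p)N^2/(N-p)$ for a polynomial arc.

If $p\le2^{d-1}$, choose $N\in[2p,4p)$, so that $N^2/(N-p)\le16p/3$. For part 3, choose $N=2^d$. Summing over the arcs completes the proof. □

### 4.2. Lower bounds

**Theorem 2.** *Assume (A1)–(A3) and $d\ge1$. There is $\bar\mu>0$ such that, for all $\kappa\ge1$ and $0<\varepsilon<\mu_0\le\bar\mu$, every $\kappa$-trajectory from $\mu_0$ to $\varepsilon$ with arcs of degrees $p_1,\dots,p_K$ satisfies the following, where $L=\log(\mu_0/\varepsilon)$.*

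1. *If all $p_j\le2^{d-1}$, then $\sum_jp_j^2\ge L/(172\kappa)$.*
2. *If the arcs are polynomial of degrees $p_j\le2^{d-1}$, then $\sum_jp_j(\kappa+\log p_j)\ge L/108$.*
3. *If all $p_j<2^d$, then $K\ge L/(32\kappa8^d)$.*

*Proof*
By Lemma 1, we can pick a constraint $i_k\in I_k$ for each $k\le d$. Put $v_k=s_{i_k}/\sigma^*_{i_k}$. Choose $\bar\mu$ so that the factors $1+o(1)$ in (6) lie in $[e^{-1},e]$ for $\mu\le\bar\mu$. Lemma 6 then applies with $2\kappa$ in place of $\kappa$. □

### 4.3. Matching curves

We parametrize $\mu$ by a power $t^P$. The first levels then become monomials in $t$, and the remaining ones become fractional powers. To approximate these we use geometrically spaced zeros and poles, an idea that goes back to Newman [8].

**Lemma 7.** *Let $0<\theta\le1/2$.*

1. *For $h>0$ and an integer $M\ge1$, put $\alpha_l=lh-3$ and*
$$r_\theta(t)=e^{-\theta\alpha_M}\prod_{l=0}^{M-1}\frac{1+te^{\alpha_l+\theta h}}{1+te^{\alpha_l}}.$$
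*Then $|\log r_\theta(t)-\theta\log t|\le\theta(h+e^{-3})$ whenever $6-Mh\le\log t\le0$.*
2. *For an integer $P\ge1$, the Taylor polynomial $r$ of $t^\theta$ at $1$ of degree $3P$ satisfies $0\le\log r(t)-\theta\log t\le e^{-3}$ on $[P^{-1/2},1]$.*

*Proof*

1. Let $u=\log t$ and $\varphi(\alpha)=\log(1+e^{u+\alpha})$. The derivative $\varphi'$ is increasing, with values in $(0,1)$. Both $\varphi(\alpha_l+\theta h)-\varphi(\alpha_l)$ and $\theta(\varphi(\alpha_{l+1})-\varphi(\alpha_l))$ lie between $\theta h\varphi'(\alpha_l)$ and $\theta h\varphi'(\alpha_{l+1})$. Summing over $l$, the logarithm of the product is within $\theta h$ of $\theta(\varphi(\alpha_M)-\varphi(\alpha_0))$. Finally, $\varphi(\alpha_M)-(u+\alpha_M)$ and $\varphi(\alpha_0)$ both lie in $[0,e^{-3}]$.

2. The binomial series reads $t^\theta=1-\sum_{l\ge1}a_l(1-t)^l$, with $a_l\ge0$ and $\sum_la_l=1$. Hence $0\le r(t)-t^\theta\le e^{-3Pt}$. The relative error is at most $P^{1/4}e^{-3\sqrt P}\le e^{-3}$. □

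**Theorem 3.** *Assume (A1)–(A3), and let $\kappa\ge\max\{1,\log(1+\chi)\}$, which holds if $\kappa\ge\log(m+2)$. Let $\mu_0$ be sufficiently small, depending on the instance, $\bar\omega$ and $\kappa$. For $P=2^j$ with $0\le j\le d$, there are $\kappa$-trajectories from $\mu_0$ that consist of*

1. *one rational arc of degree $114P$, reaching $\mu_0e^{-\kappa P^2}$;*
2. *one polynomial arc of degree $6P$, reaching $\mu_0e^{-P(\kappa+\log P)/6}$;*
3. *one polynomial arc of degree $2^{d+1}$, reaching any prescribed $\varepsilon\in(0,\mu_0)$.*

*Each is the slack of a curve $x(t)$ of the same type that satisfies $g(x)+s=\rho_0b$ with $0<\rho_0\le\mu$. In particular, $x(t)$ is strictly feasible if $b=0$.*

*Proof*
Set $\mu=\mu_0t^P$, and define $x$ and $s$ by (8) with $\rho_k=e^{-5\kappa/8}\mu_0^{2^{-k}}f_k(t)$. By Lemma 4, it suffices to have

$$|\log f_k(t)-2^{j-k}\log t|\le\kappa/8.\tag{10}$$

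For $k\le j$, take $f_k(t)=t^{2^{j-k}}$. With $j=d$, this proves part 3. For $k>j$, put $\theta=2^{j-k}\le1/2$.

For part 1, take $f_k=r_\theta$ from Lemma 7, with $h=\kappa/8$ and $M=56P$. Since $Mh\ge\kappa P+6$, condition (10) holds on $[e^{-\kappa P},1]$. The denominator of $r_\theta$ does not depend on $\theta$. So the coordinates of $x$ have a common denominator and degree at most $57P$, and $s$ has degree at most $114P$.

For part 2 there are two choices. Taking $f_k=1$ satisfies (10) on $[e^{-\kappa/4},1]$ and decreases $\log\mu$ by $P\kappa/4$. Taking the Taylor polynomials of Lemma 7 satisfies (10) on $[P^{-1/2},1]$ and decreases $\log\mu$ by $\frac12P\log P$. In both cases $s$ has degree at most $6P$. The larger of the two decreases is at least $P(\kappa+\log P)/6$. □

**Theorem 4.** *Under the hypotheses of Theorem 3, let $L=\log(\mu_0/\varepsilon)\ge\kappa$. The least total degree $D$ of a $\kappa$-trajectory from $\mu_0$ to $\varepsilon$ satisfies*

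$$\tfrac1{14}\min\big\{\sqrt{L/\kappa},\,2^d\big\}\le D\le228\min\big\{\sqrt{L/\kappa},\,2^d\big\}.$$

*If only polynomial arcs are allowed, then $D=\Theta\big(\min\{L/(\kappa+\log L),\,2^d\}\big)$, with absolute constants.*

*Proof*
If some arc has degree above $2^{d-1}$, both lower bounds are immediate. Otherwise, Theorem 2 gives $D^2\ge L/(172\kappa)$. For polynomial arcs it gives $108D(\kappa+\log D)\ge L$, so either $D\ge L$ or $108D\ge L/(\kappa+\log L)$.

For the first upper bound, let $P$ be the least power of two with $P\ge\sqrt{L/\kappa}$. Apply part 1 of Theorem 3 if $P\le2^d$, and part 3 otherwise.

For the second, put $Y=\kappa+\log L\le2L$, and let $P$ be the least power of two with $P\ge12L/Y$. Then $\kappa+\log P\ge Y-\log Y\ge Y/2$, so $P(\kappa+\log P)/6\ge L$. Apply part 2 if $P\le2^d$, and part 3 otherwise. □

### 4.4. Theoretical number of iterations

It remains to see that the threshold $2^d$ in Theorem 2 is exact. We use the high-order scheme of Stoer, Wechs and Mizuno [12], with $\mu^{1/N}$ in place of $\sqrt\mu$; see also [5].

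**Algorithm 1** Local Taylor method of degree $N=2^d$

> **Input:** the depth $d$, and the point $z^0$ of the path at $\mu_0$
> **for** $k=0,1,\dots$ **while** $\mu_k>\varepsilon$ **do**
> 1. Set $t_k=\mu_k^{1/N}$ and $\omega^k=F(z^k)/\mu_k$.
> 2. Compute the Taylor polynomial $\widehat Z_k$ of degree $N$ of $Z(\cdot,\omega^k)$ at $t_k$.
> 3. Set $\mu_{k+1}=\mu_k^{1+1/(2N)}$ and $z^{k+1}=\widehat Z_k(\mu_{k+1}^{1/N})$.

Differentiating $F(Z)=t^N\omega^k$ shows that Step 2 takes $N$ solves with the matrix $F'(z^k)$.

**Theorem 5.** *Fix an instance satisfying (A1)–(A3), a width $\kappa\ge1$, a degree $p\ge1$ and a sufficiently small $\mu_0$. As $\varepsilon\to0$, the least number of arcs of degree at most $p$ in a $\kappa$-trajectory from $\mu_0$ to $\varepsilon$ is $\Theta(\log(1/\varepsilon))$ if $p<2^d$. If $p\ge2^d$, Algorithm 1 produces such a trajectory with $O(\log\log(1/\varepsilon))$ arcs.*

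*Proof*
The lower bound is part 3 of Theorem 2. By (6), the segment from $\bar s(\mu)$ to $\bar s(\mu/2)$ lies in $\mathcal T_1(\mu)$ for small $\mu$, which gives the matching upper bound.

For the algorithm, use Theorem 1 to choose a closed ball $\Omega$ around $\bar\omega$ such that $Z(t,\omega)$ has its slack in $\mathcal T_1(t^N)$ for $\omega\in\Omega$ and small $t$. The derivatives of $Z$ up to order $N+1$ are bounded on $[0,\bar t]\times\Omega$. So if $\omega^k\in\Omega$ and $t\in[t_{k+1},t_k]$, Taylor's formula gives

$$\big\|F(\widehat Z_k(t))/t^N-\omega^k\big\|\le Ct_k^{N+1}/t_{k+1}^N=Ct_k^{1/2},$$

with $C$ independent of $k$. For small $\mu_0$ we have $t_{k+1}\le t_k/4$, and these errors sum to at most $2Ct_0^{1/2}$. This is less than the radius of $\Omega$ when $\mu_0$ is small.

By induction, $F(\widehat Z_k(t))/t^N\in\Omega$ on every arc. The products $\lambda_is_i$ never vanish, so $\lambda$ and $s$ stay positive. By uniqueness in Theorem 1, the arcs form a $1$-trajectory. Finally, $\log(1/\mu_k)$ grows geometrically. □

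Table 1. Sharp bounds under the hypotheses of Theorem 4, with absolute constants.

| Arcs | Best decrease of $\log\mu$ on one arc, $6\le p\le2^{d-1}$ | Least total degree |
|---|---|---|
| Polynomial | $\Theta(p(\kappa+\log p))$ | $\Theta(\min\{L/(\kappa+\log L),2^d\})$ |
| Rational or algebraic | $\Theta(\kappa p^2)$ | $\Theta(\min\{\sqrt{L/\kappa},2^d\})$ |

## 5. Examples and infeasibility detection

This section applies the analysis to explicit problems.

**Example 1.** The following instance of the phenomenon in [6] needs no neighborhood. Minimize $x^2/2$ subject to $-x\le0$, starting from $x=\lambda=s=1$. The Newton system of [10] preserves $x=\lambda=s$ and gives $\Delta x=(\mu-x^2)/(2x)\ge-x/2$. Its step lengths are at most one, so $\lambda s\ge4^{-k}$ after $k$ Newton steps. Reaching a gap of $\varepsilon$ takes at least $\log_4(1/\varepsilon)$ steps, for every kernel and every barrier update.

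**Example 2.** Consider the repeated-squaring chain, familiar from Khachiyan's example (see [9]):

$$\min x_1\quad\text{subject to}\quad x_{i+1}^2-x_i\le0\ \ (1\le i<m),\qquad-x_m\le0.$$

Here $I_0=\{0,1\}$ and $I_k=\{k+1\}$ for $k\geq1$, so $d=m-1$. The bound on $d$ in Theorem 1 is attained, and a sublogarithmic iteration count requires arcs of degree $2^{m-1}$.

The spaces $E_0,\dots,E_d$ are the coordinate axes. For $a=b=0$, all the $o(1)$ terms in Section 3 vanish, so Theorems 2–4 hold with $\mu_0=1$. Inequality (7) gives $\chi\le1$, so they hold for every $\kappa\ge1$. For fixed $\kappa$ and $m\ge1+\log_4\log(1/\varepsilon)$, the least total degree is therefore

$$\Theta\big(\sqrt{\log(1/\varepsilon)}\big)\ \text{ for rational arcs},\qquad\Theta\Big(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\Big)\ \text{ for polynomial arcs}.$$

**Example 3.** Take the zero objective and the $m=d+1$ constraints $h_k(x)\le0$ in $\mathbb R^d$, where

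$$h_0=x_1^2,\qquad h_k=x_{k+1}^2-x_k\ \ (1\le k<d),\qquad h_d=\tfrac18-x_d.$$

This problem is infeasible. Let $a=0$ and $b=(1,0,\dots,0)$. The path then consists of the analytic centers of the systems in which $h_0\le0$ is relaxed to $h_0\le\mu$. It exists for $\mu>8^{-2^d}$, and we start it at $\mu=1$. An *infeasibility certificate* is a vector $\lambda\ge0$ with $\inf_x\sum_k\lambda_kh_k(x)>0$.

**Theorem 6.** *In Example 3, let $1\le\kappa\le2^d/20$. Consider a continuous curve in $\bigcup_{8^{-2^d}<\mu\le1}\mathcal T_\kappa(\mu)$ that starts in $\mathcal T_\kappa(1)$ and consists of arcs of degrees $p_1,\dots,p_K$. Suppose that at its endpoint $s$ there is a certificate $\lambda>0$ whose products $\lambda_ks_k$ are within a factor $e^\kappa$ of one another. Then*

$$\sum_jp_j^2\ge\frac{2^d}{1032\,\kappa}.$$

*Proof*

**Step 1: The path.** At a point of the path, put $x_0=\mu$ and $\pi_k=x_k/\bar s_k$. Stationarity gives $\lambda_k=2x_k\lambda_{k-1}$, that is, $\bar s_{k-1}=2x_k\bar s_k$. Hence

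$$\pi_{k-1}=1+\pi_k/2,\qquad\pi_d=\frac{x_d}{x_d-1/8}>1.$$

So $\pi_{k-1}\ge3/2$, and $x_k^2=x_{k-1}(1-1/\pi_{k-1})$ lies in $[x_{k-1}/3,x_{k-1}]$. By induction, $\mu^{2^{-k}}/3\le x_k\le\mu^{2^{-k}}$. If $\mu\ge2^{-2^d}$, then $x_d\ge1/6$ and all $\pi_k\le4$. Therefore

$$\bar s_k(\mu)\le\mu^{2^{-k}}\ \text{ always},\qquad\bar s_k(\mu)\ge\mu^{2^{-k}}/12\ \text{ for }\mu\ge2^{-2^d}.\tag{11}$$

**Step 2: The certificates.** For $\lambda>0$,

$$\inf_x\sum_k\lambda_kh_k(x)=\frac{\lambda_d}8-\sum_{k=1}^d\frac{\lambda_k^2}{4\lambda_{k-1}}.$$

If this is positive, the numbers $y_k=2\lambda_k/\lambda_d$ satisfy $y_{k-1}>y_k^2$ and $y_d=2$. Thus $\lambda_d/\lambda_0<2^{1-2^d}$. Since $s_d\le e^\kappa$ by (11), the endpoint has

$$s_0\le\varsigma:=e^{2\kappa}\,2^{1-2^d}.$$

**Step 3: Counting.** At the start, $s_0\ge e^{-\kappa}/12>\varsigma$. Cut the curve at the first point where $s_0=\varsigma$. Up to that point, $s\in\mathcal T_\kappa(\mu)$ implies $\mu\ge e^{-\kappa}\varsigma\ge2^{-2^d}$. By (11), Lemma 6 applies to $v_k=s_k$ with $4\kappa$ in place of $\kappa$.

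At the cut, $\mu\le12e^\kappa\varsigma$. Hence

$$L\ge2^d\log2-3\kappa-\log24\ge2^d/3.$$

If all $p_j\le2^{d-1}$, part 1 of Lemma 6 gives the result. Otherwise a single term $p_j^2$ already exceeds the bound. □

**Remark 2.** All coefficients in Example 3 have constant size. For linear programs, infeasibility can be certified in a number of interior-point iterations polynomial in the input size, as shown by Ye, Todd and Mizuno [16]. The exponential cost here is due to path following. Indeed, the recursion $\lambda_d=1$, $\lambda_{k-1}=\frac12\,8^{2^{d-k}}\lambda_k$ yields a certificate in $O(d)$ arithmetic operations, by repeated squaring.

## 6. Conclusion

We have determined, up to absolute constants, the total degree needed to follow the final part of the infeasible central path of any convex *QCQP* satisfying (A1)–(A3), in neighborhoods of width $\kappa\ge\log(m+2)$. Within this model, the factor $\sqrt{\log(1/\varepsilon)}$ proposed in [10] cannot be an iteration count for arcs of degree below $2^d$. As a total degree it is attained by rational arcs, and it cannot be improved before the degree reaches the order of $2^d$. For infeasible problems, following the path to a well-centered certificate can require exponential total degree.

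The optimal rational arcs are built from the limit of the rescaled path. It remains open whether comparable arcs can be computed from the Newton system at the current iterate.

## References

1. X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig, *Log-barrier interior point methods are not strongly polynomial*, SIAM Journal on Applied Algebra and Geometry, vol. 2, no. 1, pp. 140–178, 2018.
2. X. Allamigeon, D. Dadush, G. Loho, B. Natura, and L. A. Végh, *Interior point methods are not worse than simplex*, Proceedings of the 63rd IEEE Symposium on Foundations of Computer Science, 2022.
3. S. Basu, and A. Mohammad-Nezhad, *On the complexity of analyticity in semi-definite optimization*, arXiv:2301.06257, 2023.
4. P. Borwein, and T. Erdélyi, *Polynomials and Polynomial Inequalities*, Springer, New York, 1995.
5. A. Mohammad-Nezhad, P. Sampourmahani, and T. Terlaky, *Ramification of weighted central paths and super-linear interior-point methods for semi-definite optimization*, arXiv:2611.07080, 2026.
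6. R. D. C. Monteiro, and S. J. Wright, *Local convergence of interior-point algorithms for degenerate monotone LCP*, Computational Optimization and Applications, vol. 3, pp. 131–155, 1994.
7. Yu. Nesterov, and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia, 1994.
8. D. J. Newman, *Rational approximation to $|x|$*, Michigan Mathematical Journal, vol. 11, pp. 11–14, 1964.
9. G. Pataki, and A. Touzov, *How do exponential size solutions arise in semidefinite programming?*, arXiv:2103.00041, 2021.
10. M. Selamat, M. Laouar, and M. Brahimi, *Infeasible primal–dual interior point methods based on the kernel function for convex QCQPs*, Statistics, Optimization and Information Computing, vol. 15, pp. 4486–4522, 2026.
11. J. Stoer, and M. Wechs, *On the analyticity properties of infeasible-interior-point paths for monotone linear complementarity problems*, Numerische Mathematik, vol. 81, pp. 631–645, 1999.
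12. J. Stoer, M. Wechs, and S. Mizuno, *High order infeasible-interior-point methods for solving sufficient linear complementarity problems*, Mathematics of Operations Research, vol. 23, no. 4, pp. 832–862, 1998.
13. A. W. Tucker, *Dual systems of homogeneous linear relations*, in Linear Inequalities and Related Systems, Princeton University Press, pp. 3–18, 1956.
14. T. Wang, and J.-S. Pang, *Global error bounds for convex quadratic inequality systems*, Optimization, vol. 31, pp. 1–12, 1994.
15. Y. Yang, *A polynomial time infeasible interior-point arc-search algorithm for convex optimization*, arXiv:2201.01214, 2022.
16. Y. Ye, M. J. Todd, and S. Mizuno, *An $O(\sqrt nL)$-iteration homogeneous and self-dual linear programming algorithm*, Mathematics of Operations Research, vol. 19, no. 1, pp. 53–67, 1994.
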